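\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\labelenumi}{\textit{(\roman{enumi})}}

\begin{document}
\title{\sc The sharp rank threshold for quadratic convergence in nonnegative tensor decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vervliet, Themelis, Patrinos and De Lathauwer proved that a proximal
Gauss--Newton (GN) method converges $Q$-quadratically to an exact nonnegative
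tensor decomposition, under a nonsingularity condition. That condition fails
whenever there are more free parameters than tensor entries. We show that zeros
in the factors carry quadratic convergence well past this limit, and we
determine exactly how far. For tensors of order $N\ge3$ and side $I$ with
i.i.d.\ bounded nonnegative factor entries, there is a sharp transition at
$I^{N-1}/(N\psi)$ terms, where $\psi<1$ is explicit. Below it, a proximal GN
method converges $Q$-quadratically from a ball of inverse polynomial radius,
without knowing where the zeros are. Above it, the decomposition is not even
isolated. For third-order tensors with uniform factor entries, half of which are
set to zero, the limit moves from $I^2/3$ to about $0.51\,I^2$.
\end{abstract}

\section{Introduction}

A nonnegative polyadic decomposition writes an $I\times\dots\times I$ tensor of
order $N$ as
\begin{equation}\label{eq:cpd}
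\mathcal T=\sum_{r=1}^R a_{r,1}\otimes\dots\otimes a_{r,N},\qquad a_{r,n}\in\R^I_+ .
\end{equation}
It is canonical (a CPD) if $R$ is minimal. To compute it, one collects the factor
vectors in a variable $x\ge0$ and minimizes $\frac12\|F(x)\|^2$, where $F(x)$ is
the difference between the model and $\mathcal T$.

The main theorem of \cite{VTPD} concerns a semismooth Gauss--Newton (GN) method
for this problem. It gives local $Q$-quadratic convergence to an exact solution
$x^\star$ if all matrices $\mathrm{Id}-P+\gamma P\,JF(x^\star)^\top JF(x^\star)$ are
nonsingular. Here $P$ ranges over the generalized Jacobian of the projection onto
the nonnegative normalized factors. One admissible $P$ is the projector onto the
tangent space of the normalization constraints. The hypothesis therefore forces
$JF(x^\star)$ to be injective up to the scaling ambiguity, and so
\begin{equation}\label{eq:count}
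R\,(NI-N+1)\le I^N .
\end{equation}
This is also the limit for unconstrained decompositions. Yet every zero in a
factor rules out half of the directions in which the decomposition could move.

In this paper we determine what the zeros are worth. For random factors we find
the exact asymptotic number of terms up to which quadratic convergence holds
(Theorem~\ref{thm:main}). It exceeds \eqref{eq:count} by a constant factor for
any positive proportion of zeros. In the new range the kernel of the Jacobian
has dimension of order $I^N$, and the solution is isolated only because of the
sign constraints. To exploit them, we keep them inside the GN subproblem.

\subsection{Related work}

Breiding and Vannieuwenhoven \cite{BV} quantify the convergence of GN when the
Jacobian is injective. Explicit local guarantees for third-order tensors are
known for incoherent factors with $R=o(I^{3/2})$ \cite{AGJ}; see
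\cite{HINW,DJL} for recent results on alternating and preconditioned methods.
None of these goes past \eqref{eq:count}. Constrained GN and
Levenberg--Marquardt methods converge quadratically under sharpness or error
bound conditions \cite{BF,KYF,MOT}, which leaves the question of when a
decomposition satisfies them. Uniqueness of nonnegative decompositions is studied
through semialgebraic geometry in \cite{QCL}, through infinitesimal rigidity (for
matrices) in \cite{KK}, and through deterministic support conditions in
\cite{WY}. We know of no earlier sharp threshold for nonnegative tensors with
zeros in the factors.

Our threshold is a tensor analogue of the Donoho--Tanner transition for
nonnegative solutions of random linear systems \cite{DT}. The universality
theorems for that transition \cite{BLM,OT} require independent matrix entries.
Here the matrix has about $I^{2N}$ entries built from about $I^N$ random
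variables, and the same variables decide which constraints are active. The value
of the threshold is different as well.

Several ideas are borrowed. Approximate certificates are built by message passing
as in \cite{BLM}, with the convergence argument of \cite{Bol}. They are then
corrected as in the golfing scheme \cite{Gro}, with the truncation of \cite{LV}.
Dependence is handled by the dyadic argument of \cite{BKZ}, in the spirit of
fluctuation averaging \cite{EKYY}.

\subsection{Notation}

Norms $\|\cdot\|$ are Euclidean, and $\|X\|_q$ is the $L^q$ norm of a random
variable. The slice of a tensor $Y$ with index $i$ in mode $n$ is $Y_{n,i}$. A
\emph{field} is an array $u=(u_{r,n,i})$ of the same shape as the factors $a$. Its
\emph{columns} are the vectors $u_{r,n}\in\R^I$, its \emph{row} $(n,i)$ is
$(u_{r,n,i})_r$, and $u_r=(u_{r,n})_n$. The \emph{scaling directions} are the
fields $(c_{r,n}a_{r,n})$ with $\sum_nc_{r,n}=0$ for all $r$; they lie in the kernel
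of $JF(a)$. We write $g$ for a standard Gaussian variable, $\Phi$ for its
distribution function, and $\one$ for the all-ones vector. Positive constants
$C,c$ do not depend on $I$ and may change from line to line. Limits are as
$I\to\infty$.

\section{A proximal Gauss--Newton method}

We remove the scaling ambiguity by working in the polyhedron
$\C=\{x\ge0:\one^\top x_{r,n}=1\text{ for all }r\text{ and }n<N\}$. The iteration is
\begin{equation}\label{eq:GN}
x^{k+1}\in\argmin_{x\in\C}\|F(x^k)+JF(x^k)(x-x^k)\| .
\end{equation}
Its local analysis is standard (cf.\ \cite{BF}), and we include it for the constants.

\begin{thm}[Local quadratic convergence]\label{thm:local}
Let $x^\star\in\C$ satisfy $F(x^\star)=0$ and, for some $\sigma>0$,
\begin{equation}\label{eq:sharp}
\|JF(x^\star)(x-x^\star)\|\ge\sigma\|x-x^\star\|\qquad\text{for all }x\in\C .
\end{equation}
Let $JF$ be $L$-Lipschitz on the unit ball around $x^\star$. If
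$\|x^0-x^\star\|\le\min\{1,\sigma/(4L)\}$, then every sequence \eqref{eq:GN}
converges to $x^\star$, and $\|x^{k+1}-x^\star\|\le(2L/\sigma)\|x^k-x^\star\|^2$.
\end{thm}
\begin{proof}
Let $e_k=\|x^k-x^\star\|$. The objective in \eqref{eq:GN} is at most $Le_k^2/2$ at
$x^\star$, hence also at $x^{k+1}$. Subtracting gives
$(\sigma-Le_k)e_{k+1}\le\|JF(x^k)(x^{k+1}-x^\star)\|\le Le_k^2$. By induction,
$e_{k+1}\le2Le_k^2/\sigma\le e_k/2$.
\end{proof}

The hypothesis of \cite{VTPD} implies \eqref{eq:sharp}. Our main result says when
\eqref{eq:sharp} holds. Fix $N\ge3$ and $\rho>0$, and let
\[
R=\lfloor\rho I^{N-1}/N\rfloor ,
\]
so that \eqref{eq:count} fails for $\rho>1$ and large $I$. Let the factor entries
be independent copies of a fixed bounded variable $a\ge0$ with mean $\mu$, standard
deviation $\sigma_a$, and $p=\mathbb P(a>0)\in(0,1)$. Put
$\nu=1+(1-1/N)\mu^2/\sigma_a^2$, and define $b_\star$ and $\psi$ by
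\begin{equation}\label{eq:psi}
b_\star=\nu(1-p)\,\E(g+b_\star)_+ ,\qquad \psi=1-(1-p)\Phi(b_\star).
\end{equation}
Cauchy--Schwarz gives $\mu^2\le p(\mu^2+\sigma_a^2)$, so $\nu(1-p)\le1-p/N<1$.
Hence $b_\star$ exists, is unique and is positive, and $p<\psi<(1+p)/2<1$.

\begin{thm}[Sharp rank threshold]\label{thm:main}
Let $x^\star\in\C$ be the rescaled decomposition \eqref{eq:cpd}. The following hold
with probability tending to one.
\begin{enumerate}
\item If $\rho<1/\psi$, then \eqref{eq:sharp} holds with $\sigma\ge I^{-C}$. From
every $x^0$ with $\|x^0-x^\star\|\le I^{-C}$, every sequence \eqref{eq:GN} converges
to $x^\star$, and
\[
\|x^{k+1}-x^\star\|\le I^{C}\|x^k-x^\star\|^2 .
\]
\item If $\rho>1/\psi$, then every neighborhood of $x^\star$ contains another exact
decomposition in $\C$, with all entries positive. Thus no method that stops at
exact solutions converges to $x^\star$ from a whole neighborhood.
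\end{enumerate}
\end{thm}

For $N=3$, solving \eqref{eq:psi} gives the following limits on $R/I^2$.
\begin{center}
\begin{tabular}{lcc}
law of the factor entries & limit \eqref{eq:count} & Theorem~\ref{thm:main}\\\hline
zero or uniform on $[0,1]$, with $p=1/2$ & $0.33$ & $0.51$\\
binary, with $p=1/2$ & $0.33$ & $0.54$\\
binary, with $p=1/5$ & $0.33$ & $1.05$
\end{tabular}
\end{center}
The nonnegative rank never exceeds $I^{N-1}$, so the last line covers every value
it can take. The Donoho--Tanner threshold is \eqref{eq:psi} with $\nu=1$. The extra
term in $\nu$ arises because the $N$ modes of a term share one radial direction.

The rest of the paper proves Theorem~\ref{thm:main}. For (i) we construct a tensor
$X$ such that $JF(a)^\top X$ is positive on the zeros of $a$ and negligible on its
support. For (ii) we construct a kernel vector that is positive on the zeros.

\section{Sums of weakly dependent terms}

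Let $\E_r$ be the expectation over the $N$ vectors of term $r$ alone. Put
$\Delta_r=\mathrm{id}-\E_r$ and $\Delta_A=\prod_{r\in A}\Delta_r$. These operators
commute. A positive quantity is \emph{tame} if it is at most
$\exp((\log\log I)^C)$; it is then $I^{o(1)}$. For tame parameters $q\ge\log I$, $m$
and $K\ge m$, and a set $J$ of \emph{frozen} terms, define
\[
[X]_J=\max\bigl\{\kappa^{-|A|}\|\Delta_AX\|_q:\ |A|\le m,\ A\cap J=\emptyset\bigr\},
\qquad\kappa=K/\sqrt R .
\]
We omit $J$ if it is empty. For a field we let $[u]=\max[u_{r,n,i}]_{\{r\}}$.

We write $X\prec B$ if for all tame $q,m$ there is a tame $K$ with $[X]\le KB$; a
variable belonging to term $r$ is measured with $r$ frozen. For random variables,
$O(I^{-c})$ refers to the $L^q$ norm. All bounds are uniform in the indices. Since
$q\ge\log I$, a maximum over $I^C$ variables costs only a constant factor in $L^q$.

We use the inequality
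\begin{equation}\label{eq:mart}
\Bigl\|\sum\nolimits_jd_j\Bigr\|_q^2\le q\sum\nolimits_j\|d_j\|_q^2\qquad(q\ge2)
\end{equation}
for martingale differences in a Hilbert space \cite{Pin}. By iteration, a
polynomial of bounded degree in independent copies of $a$ has $L^q$ norm at most
$q^C$ times its $L^2$ norm. We call this hypercontractivity.

\begin{lem}[Basic rules]\label{lem:rules}
The following hold for any set $J$ of frozen terms.
\begin{enumerate}
\item $[XX']_J\le[X]_J[X']_J$ for any bilinear product of norm at most one, with
$(q,K)$ replaced by $(q/2,4K)$ on the left.
\item Suppose $|\chi^{(j)}|\le L^j$ for $1\le j\le m$ on an interval containing the
values of $X$. Then $[\chi(X)]_J\le1+\|\chi(X)\|_q$, with $(q,K)$ replaced by
$(q/m,\,2mK(1+L[X]_J))$ on the left.
\item If the $y_s$ take values in a Hilbert space and $[y_s]_{J\cup\{s\}}\le1$, then
$[\sum_{s\notin J}\Delta_sy_s]_J\le CqK\sqrt R\log R$, with $m-1$ on the left.
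\end{enumerate}
\end{lem}
\begin{proof}
Give each term in $A$ an independent copy, and interpolate multilinearly between
the $2^{|A|}$ resulting values of $X$. This defines $X(t)$ for $t\in[0,1]^A$. For
$B\subseteq A$, the mixed derivative $\partial_BX(t)$ is a convex combination of
$|B|$-fold differences, and these are the same for $X$ and $\Delta_BX$. Hence
$\|\partial_BX(t)\|_q\le(2\kappa)^{|B|}[X]_J$. Up to sign, $\Delta_A\chi(X)$ is a
conditional expectation of $\int\partial_A\chi(X(t))\,dt$, and likewise for products.
The product and chain rules give $2^{|A|}$ and at most $m^{|A|}$ summands,
respectively. H\"older's inequality now proves (i) and (ii).

For (iii), put $\eta_s=\Delta_sy_s$ and split the terms outside $J$ into nested
dyadic blocks. Let $B_j(s)$ be the block of size at most $2^j$ containing $s$, and let
$\eta_s^j$ be the expectation of $\eta_s$ over $B_j(s)\setminus\{s\}$. By
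\eqref{eq:mart}, $\|\eta_s^j-\eta_s^{j+1}\|_q\le C\kappa\sqrt{q2^j}$. As $s$ runs
through one block of level $j$, these differences are independent and centered,
given the terms outside that block. Their sum over the block is thus at most
$Cq2^j\kappa$ in $L^q$, and each level contributes at most $CqR\kappa$. At the top level the
$\eta_s^j$ are conditionally independent and contribute at most $C\sqrt{qR}$. This bounds the
$L^q$ norm. For $A\ne\emptyset$, write
\begin{equation}\label{eq:split}
\Delta_A\sum_s\Delta_sy_s=\sum_{s\notin A}\Delta_s\Delta_Ay_s+\sum_{s\in A}\Delta_s\Delta_{A\setminus s}y_s .
\end{equation}
The bound just proved applies to the first sum, with $A$ frozen too. The second is
at most $2m\kappa^{|A|-1}\le2\sqrt R\,\kappa^{|A|}$.
\end{proof}

Let $\xi=(a-\mu)/\sigma_a$ entrywise, and let $P$ now denote the projector onto
$\one^\perp$. We use three standardized versions of the factor vectors:
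\[
\text{(R)}\ \ v_{r,n}=\xi_{r,n}/\sqrt I,\qquad
\text{(Z)}\ \ v_{r,n}=P\xi_{r,n}/\sqrt I,\qquad
\text{(L)}\ \ v_{r,n}=(1,\xi_{r,n})/\sqrt I .
\]
In the lifted setting (L) the extra index is $0$. There, fields are padded with a
zero, tensors have entry zero at $(0,\dots,0)$, and ``slice'' refers to indices
$i\ge1$ only. In all three settings $\E vv^\top\preceq\mathrm{Id}/I$, with equality in (R)
and (L), and the entries of $v$ are at most $C/\sqrt I$ in size. Moreover
$\|v_{r,n}\|^2-1$ and $\ip{v_{r,n}}{v_{s,n}}$, $r\ne s$, have $L^q$ norm at most $C\sqrt{q/I}$.

\begin{lem}[Double sums]\label{lem:double}
Let $\eta_s=\Delta_s(v_{s,l}\otimes y_s)$ and $\eta'_s=\Delta_s(v_{s,l}\otimes y'_s)$
for $s\notin J$, where $[y_s]_{J\cup\{s\}},[y'_s]_{J\cup\{s\}}\le1$ and $m\ge2$. Then
$\sum_{s\ne t}\ip{\eta_s}{\eta'_t}$ and $\sum_s\Delta_s\ip{\eta_s}{\eta'_s}$ have
$L^{(q-1)/2}$ norm at most $RI^{-1/2+o(1)}$.
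\end{lem}
\begin{proof}
The second sum is covered by Lemma~\ref{lem:rules}(i),(iii). In the first, split
$\eta_s=\E_t\eta_s+\Delta_t\eta_s$ and $\eta'_t=\E_s\eta'_t+\Delta_s\eta'_t$. Each of the four
inner products is a signed sum of averages of expressions containing $\ip{v}{v'}$,
where $v,v'$ are independent copies of $v_{s,l}$. By H\"older's inequality, its
$[\cdot]_{J\cup\{s,t\}}$ norm is at most $I^{-1/2+o(1)}\kappa^j$, where $j\in\{0,1,2\}$
counts the new $\Delta$ factors.

If the product contains $\E_s\eta'_t$, it is centered in term $s$, so summing over
$s$ costs $\sqrt R\,I^{o(1)}$ by Lemma~\ref{lem:rules}(iii). Otherwise the sum costs $R$,
and $\Delta_s$ supplies a factor $\kappa$. The same holds for $t$, and summing over one
index preserves the centering in the other. So each index costs $\sqrt R\,I^{o(1)}$.
\end{proof}

Let $V_ru_r=\sum_nv_{r,1}\otimes\dots\otimes u_{r,n}\otimes\dots\otimes v_{r,N}$ be the
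standardized Jacobian block, and $Vu=\sum_rV_ru_r$. The $n$th column of $V_r^\top Y$ is
$Y$ contracted with the $v_{r,l}$, $l\ne n$. Define
\[
\cS u=\sum_r\Delta_r(V_ru_r),\qquad \cO u=\sum_r\E_r(V_ru_r),\qquad (\cH Y)_r=V_r^\top\E_rY .
\]
Thus $V=\cS+\cO$, and $(\cH Y)_{r,n}$ does not depend on $a_{r,n}$. For tensors put
\[
|Y|_2=I^{-N/2}\|Y\|,\qquad|Y|_\infty=I^{-(N-1)/2}\max_{n,i}\|Y_{n,i}\|,\qquad|Y|=|Y|_2+\gamma|Y|_\infty ,
\]
where $\gamma>0$ is a small constant. Note that $|Y|_2\le C|Y|_\infty$. The norm $[Y]$ is
taken with respect to $|\cdot|$.

\begin{lem}[Basic properties of $\cS$ and $\cH$]\label{lem:S}
In the following, $q$ and $m$ are smaller by a constant on the left than on the
right, $K$ is unchanged, and $\epsilon(B)$ denotes a variable with $L^{q-C}$ norm at most
$I^{-c}B$.
\begin{enumerate}
\item $[\cH Y]\le q^C[Y]$.
\item $|\cS u|\le C\max(\E_ru_{r,n,i}^2)^{1/2}+\epsilon([u])$, and $[\cS u]\le C[u]$.
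\item $V_r^\top\cS u=V_r^\top V_ru_r+(\cH\cS u)_r+\err_r$, where $[\err]\le I^{-c}[u]$.
\item Let $\omega=1_{a>0}$ in setting (Z), with $Y=P^{\otimes N}Y$, or let $\omega=1/\rho$ in
setting (L). Suppose $\rho\,\E\omega^2<\theta^2$. If $\gamma$ is small and $K\ge mq^C$, then
\[
|\cS(\omega\cH Y)|\le\theta|Y|+\epsilon([Y]),\qquad[\cS(\omega\cH Y)]\le\theta[Y].
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) For $r\notin A$ we have $\Delta_A(\cH Y)_r=(\cH\Delta_AY)_r$. Apply hypercontractivity
in term $r$, together with
\begin{equation}\label{eq:var}
\E_r(\cH Y)_{r,n,i}^2\le I^{1-N}\|(\E_rY)_{n,i}\|^2 .
\end{equation}

(ii) Since $N\ge3$, any two of the $N$ summands of $V_su_s$ share a factor $v_{s,l}$.
A slice of a single summand also retains such a factor. Apply Lemma~\ref{lem:double}
to each pair of summands for the whole tensor, and to each summand separately for
a slice. Centering decreases second moments, so
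\begin{align}
|\cS u|_2&\le\Bigl(I^{-N}\sum_s\E_s\|V_su_s\|^2\Bigr)^{1/2}+\epsilon([u]),\label{eq:iso2}\\
|\cS u|_\infty&\le\max_{n,i}\Bigl(I^{1-N}\sum_s\E_su_{s,n,i}^2\Bigr)^{1/2}
+C\Bigl(I^{-N}\sum_s\E_s\|u_s\|^2\Bigr)^{1/2}+\epsilon([u]).\label{eq:isoinf}
\end{align}
This gives the first claim. The same inequalities apply, with $A$ frozen, to the
first sum in \eqref{eq:split} for $y_s=V_su_s$. Slices of $V_su_s$ have norm at most
$C\max_{n,i}|u_{s,n,i}|$, so the second sum contributes at most $C(m/K)[u]$ to $[\cS u]$.

(iii) We have
$\cS u-\E_r\cS u=V_ru_r-\E_r(V_ru_r)+\sum_{s\ne r}\Delta_s(V_s\Delta_ru_s)$. For $s\ne r$ and
any $w$, the entries of $V_r^\top V_sw$ are at most
$C\max_l|\ip{v_{r,l}}{v_{s,l}}|\max|w_{n,i}|$ in size. The same is true if term $s$ is
replaced by a copy of term $r$. Hence $V_r^\top\E_r(V_ru_r)$ contributes $I^{-1/2+o(1)}[u]$
to $[\err]$. By Lemma~\ref{lem:rules}(iii) with $r$ frozen, the sum over $s$ contributes
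$\sqrt R\,\kappa I^{-1/2+o(1)}[u]$, which is of the same order.

(iv) Let $h=\cH Y$ and $u=\omega h$. The column $h_{s,n}$ is independent of $a_{s,n}$, and
has zero sum in (Z). So \eqref{eq:mart} bounds $\ip{u_{s,n}}{v_{s,n}}$ by $q^C[Y]$ in
$L^q$. The cross terms in $\|V_su_s\|^2$ are products of two such inner products, so we
may replace $\|V_su_s\|$ by $\|u_s\|$ in \eqref{eq:iso2}. Also
$\max_s|Y-\E_sY|=\epsilon([Y])$. With $\theta_0^2=\rho\,\E\omega^2$, \eqref{eq:var} now gives
\[
|\cS u|_2\le\theta_0|Y|_2+\epsilon([Y]),\qquad|\cS u|_\infty\le\theta_0|Y|_\infty+C|Y|_2+\epsilon([Y]).
\]
Choose $\gamma$ with $\theta_0+C\gamma<\theta$. For the second claim, apply this to
$\Delta_AY$ with $A$ frozen. The second sum in \eqref{eq:split} adds at most
$C(m/K)q^C[Y]$, which is negligible if the exponent in $K\ge mq^C$ is large enough.
\end{proof}

Part (iv) keeps $K$ fixed and contracts. It can therefore be iterated until a
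residual is smaller than every power of $I$.

\section{Approximate certificates}

In this section we work in setting (R). Let $f_k(y,a)$, $k\ge0$, be functions with
$|f_k(0,a)|\le C$ and $|\partial_y^jf_k|\le(Cj)^j$ for $j\ge1$; we write $f_k'=\partial_yf_k$.
Starting from $Y^0=0$, let
\begin{equation}\label{eq:amp}
h^k=\cH Y^k,\qquad u^k=f_k(h^k,a)\ \text{ entrywise},\qquad Y^{k+1}=\cS u^k .
\end{equation}
Let $(g^k)$ be centered Gaussian and independent of $a$, with $g^0=0$ and covariances
\[
\Sigma_{k+1,k'+1}=\rho\bigl(\E[f_kf_{k'}]+(N-1)\E[f_k\xi]\,\E[f_{k'}\xi]\bigr).
\]
Inside such expectations, $f_k$ stands for $f_k(g^k,a)$. We assume that $\E f_k=0$.

A \emph{pattern} for term $r$ and mode $l$ assigns to each mode $n\ne l$ either $v_{r,n}$
or a standard basis vector. For a pattern $\pi$, let $G^k_\pi$ be the contraction of
$\E_rY^k$ with these vectors and with $v_{r,l}$. Each $h^k_{r,n,i}$ with $n\ne l$ has this form.

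\begin{lem}[Gaussian limit]\label{lem:SE}
For any fixed number of steps, all entries of $Y^k,h^k,u^k$ are $\prec1$, and the
following hold.
\begin{enumerate}
\item For every mode $l$ and all multi-indices $\beta,\beta'$ of the other modes,
\[
\Gamma_{\beta\beta'}:=\frac1I\sum_iY^k_{\beta i}Y^{k'}_{\beta'i}=\Sigma_{kk'}1_{\beta=\beta'}+O(I^{-c}).
\]
\item Take a function of boundedly many $G^k_\pi$ and boundedly many entries of $a_r$,
whose derivatives of order at most three in the $G^k_\pi$ are polynomially bounded.
Its expectation over $a_{r,l}$ changes by $O(I^{-c})$ if the sequences $(G^k_\pi)_k$ are
replaced by independent copies of $(g^k)_k$, one for each pattern. Also,
$\|h^k_{r,l}\|^2/I=\Sigma_{kk}+O(I^{-c})$.
\item In setting (L), with $Y^k$ padded by zeros, $|\cO u^k-\rho\,\E[f'_k]\,Y^k|=O(I^{-c})$.
\end{enumerate}
\end{lem}
\begin{proof}
The entries of $Y^{k+1}$ are
\begin{equation}\label{eq:entry}
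Y^{k+1}_\alpha=I^{-(N-1)/2}\sum_n\sum_s\Delta_s\zeta^n_{s,\alpha},\qquad
\zeta^n_{s,\alpha}=u^k_{s,n,\alpha_n}\prod_{l\ne n}\xi_{s,l,\alpha_l}.
\end{equation}
So the bounds $\prec1$ follow by induction from Lemma~\ref{lem:rules} and
hypercontractivity. They also hold for every $G^k_\pi$.

\emph{Influence of a row.} Replace row $(n,i)$ of $a$ by an independent copy,
regarding each new entry as part of its term. We claim that the entries $Y^k_\alpha$ with
$\alpha_n\ne i$, and the other rows of $h^k$ and $u^k$, change by $\prec I^{-1/2}$. The claim
for $u^k$ gives the claim for $Y^{k+1}$, by \eqref{eq:entry} and
Lemma~\ref{lem:rules}(iii). In turn, the slice $(n,i)$ enters another row of
$h^{k+1}$ only through a contraction $\prec1$ multiplied by $v_{r,n,i}\prec I^{-1/2}$. The
other slices are covered by hypercontractivity. The mean value formula and
Lemma~\ref{lem:rules}(i),(ii) pass the bound to $u^{k+1}$.

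\emph{(i) up to step $k$ implies (ii) up to step $k$.} We may replace $Y$ by $\E_rY$ in
(i), since $\Delta_rY_\alpha\prec R^{-1/2}$. Given everything except $a_{r,l}$, each $G^k_\pi$
is a linear form in $\xi_{r,l}$ with coefficients $\prec I^{-1/2}$. Two such forms have
covariance $\ip{X_\pi}{\Gamma X_{\pi'}}$, where $X_\pi$ is the tensor product of the vectors
of $\pi$. We have $\ip{X_\pi}{X_{\pi'}}=1_{\pi=\pi'}+O(I^{-c})$. For a matrix $M$ independent
of term $r$,
\[
\E_r\ip{X_\pi}{MX_{\pi'}}^2\le C\max M_{\beta\beta'}^2 ,
\]
because $\sum|\E v_iv_j|$ and $\sum|\E v_iv_jv_{i'}v_{j'}|$ are bounded in each mode. By
hypercontractivity the covariance is $\Sigma_{kk'}1_{\pi=\pi'}+O(I^{-c})$. The pattern
without basis vectors gives the claim on $\|h^k_{r,l}\|$. For the main claim, drop from
the linear forms the entries of $a_{r,l}$ on which the function depends directly.
Then replace the others one at a time by Gaussian variables, and interpolate the
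covariance. By Taylor's formula, each of these three operations costs $O(I^{-c})$.

\emph{(ii) up to step $k$ implies (i) up to step $k+1$.} Insert \eqref{eq:entry} in
$\Gamma_{\beta\beta'}$. This gives a sum over two modes $n,n'$ and two terms $s,t$.

Consider $s=t$. By Lemma~\ref{lem:rules}(iii) we may apply $\E_s$ to each summand. Use
(ii) in a mode other than $n,n'$. Since $\xi$ and the $f_k$ have mean zero,
$\E_s\zeta^n_{s,\alpha}=O(I^{-c})$, and the summands are $O(I^{-c})$ unless $\beta=\beta'$.
If $\beta=\beta'$, they are, up to $O(I^{-c})$, of the form $\E[f_kf_{k'}]$ for $n=n'$ and
$\E[f_k\xi]\E[f_{k'}\xi]$ for $n\ne n'$. As $RI^{1-N}=\rho/N+O(I^{-c})$, we obtain the recursion for $\Sigma$.

Consider $s\ne t$. If $l\notin\{n,n'\}$, Lemma~\ref{lem:double} gives $O(I^{-c})$.
Otherwise choose a mode $l'\notin\{n,n'\}$. Replace the fields $u$ by those obtained
after resampling rows $(l',\beta_{l'})$ and $(l',\beta'_{l'})$. By the bound on the
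influence of a row, this changes both the full sum and its diagonal by $O(I^{-c})$.
Now $\Delta_s$ acts as the identity on $\zeta_s$, and the off-diagonal sum becomes
\[
I^{1-N}\sum_{s\ne t}\xi_{s,l',\beta_{l'}}\,\xi_{t,l',\beta'_{l'}}\,M_{st},
\]
with $M$ independent of the displayed $\xi$'s. Up to $O(I^{-c})$, $M_{st}$ is a factor
$\prec1$ times $\ip{y_s}{y'_t}/I$, where each of $y,y'$ is the mode-$l$ part of $\xi$ or of
some $u^j$, $j\le k$. Finally,
\[
\frac1{R^2I^2}\sum_{s,t}\ip{y_s}{y'_t}^2=\frac1{I^2}\sum_{i,i'}
\Bigl(\frac1R\sum_sy_{si}y_{si'}\Bigr)\Bigl(\frac1R\sum_ty'_{ti}y'_{ti'}\Bigr)=O(I^{-c}),
\]
since for $i\ne i'$ both brackets are $O(I^{-c})$ by Lemma~\ref{lem:rules}(iii) and (ii).
Hypercontractivity in the displayed $\xi$'s completes the induction.

\emph{Proof of (iii).} Let $\alpha$ have $j$ indices equal to $0$. Fix $n$ with
$\alpha_n\ne0$, and put $Q=\{l\ne n:\alpha_l\ne0\}$. Mode $n$ contributes
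\[
I^{-(N-1)/2}\sum_s\E_s\Bigl[u^k_{s,n,\alpha_n}\prod_{l\in Q}\xi_{s,l,\alpha_l}\Bigr]
\]
to $(\cO u^k)_\alpha$. The variable $h=h^k_{s,n,\alpha_n}$ is affine in each displayed $\xi$.
Its mixed derivative in the variables of $B\subseteq Q$ is $I^{-|B|/2}G_B$. Here
$G_B\prec1$ is $\E_sY^k$ with the indices in $B\cup\{n\}$ fixed to those of $\alpha$ and
the other modes contracted with the $v_{s,l}$. Apply
$\E[\xi\chi(\xi)]=\E[\xi^2\int_0^1\chi'(t\xi)\,dt]$ in each variable. Changing these
variables moves $h$ and the $G_B$ by $\prec I^{-1/2}$, so the expectation equals
\[
I^{-|Q|/2}\Bigl(\sum_{\Pi}\E_s\Bigl[\partial_y^{|\Pi|}f_k(h,a_{s,n,\alpha_n})\prod_{B\in\Pi}G_B\Bigr]+O(I^{-c})\Bigr),
\]
where $\Pi$ runs over the partitions of $Q$.

If $j=0$, the partition $\{Q\}$ gives $\E[f'_k]Y^k_\alpha+O(I^{-c})$. If $Q=\emptyset$, we get
$\E f_k+O(I^{-c})=O(I^{-c})$. In every other case some block misses some mode $l\ne n$.
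Apply (ii) in that mode. A factor $G_B$ with $l\in B$ is then constant, and the other
$G_B$ become independent centered Gaussian variables, independent of $h$. So these
partitions give $O(I^{-c})$. Summing over $s$ and $n$, the error in entry $\alpha$ is
$I^{j/2}O(I^{-c})$. A slice has at most $CI^{N-1-j}$ such entries, which proves (iii).
\end{proof}

The threshold enters through the choice of $f_k$. For $b\in\R$ and $\delta\ge0$, let
$\phi(y)=\delta+\E(y+b+\delta g)_+$ and $\tau=(1-p)\E\phi(g)$. Define
\begin{align*}
f^-(y,a)&=1_{a=0}\,\phi(y)-y-\tau+(1-1/N)(\tau\mu/\sigma_a)\,\xi,\\
f^+(y,a)&=\lambda\bigl(1_{a=0}\,\phi(y)-y-b+(b-\tau)a/\mu\bigr),\qquad
\lambda^{-1}=\rho\bigl(1-(1-p)\E\phi'(g)\bigr).
\end{align*}
Both have mean zero at $y=g$, and
\begin{equation}\label{eq:fprop}
\E[f^-\xi]=-\frac{\tau\mu}{N\sigma_a},\qquad\rho\,\E[(f^+)']=-1,\qquad f^+(y,0)\ge\lambda\delta .
\end{equation}

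\begin{lem}[Fixed point]\label{lem:fix}
Let $f=f^-$ if $\rho\psi<1$, and $f=f^+$ if $\rho\psi>1$. Take $f_0=\xi/\sqrt{\rho N}$ and
$f_k=f$ for $k\ge1$. There are $b$ and $\delta>0$ such that $\Sigma_{kk}=1$ for all $k\ge1$,
and $\Sigma_{k,k+1}\to1$ as $k\to\infty$.
\end{lem}
\begin{proof}
Write $W(f)=\E f^2+(N-1)(\E f\xi)^2$, evaluated at $y=g$. It suffices to arrange
\begin{equation}\label{eq:fix}
\rho\,W(f)=1,\qquad\rho\,\E f'^2<1 .
\end{equation}
Indeed, $\Sigma_{11}=1$, so then $\Sigma_{kk}=1$ for all $k\ge1$. Expanding $f$ in Hermite
polynomials and using $1-t^j\le j(1-t)$ on $[-1,1]$ gives
$1-\Sigma_{k+1,k+2}\le\rho\,\E f'^2\,(1-\Sigma_{k,k+1})$.

First let $\delta=0$, and put $\psi(b)=1-(1-p)\Phi(b)$. Using $\E[g(g+b)_+]=\Phi(b)$ and
$\E(g+b)_+^2=b\,\E(g+b)_++\Phi(b)$, we find
\[
W(f^-)=\psi(b)+\tau(b-\nu\tau),\qquad\E(f^-)'^2=\psi(b),\qquad\rho\,\E(f^+)'^2=\frac1{\rho\psi(b)} .
\]
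At $b=b_\star$ we have $b=\nu\tau$, so $W(f^-)=\psi$ and $f^+=f^-/(\rho\psi)$.

If $\rho\psi<1$, then $\rho W(f^-)<1$ at $b_\star$. It tends to infinity as $b\to\infty$,
because $\nu(1-p)<1$. The inequality in \eqref{eq:fix} holds for all $b\ge b_\star$.

If $\rho\psi>1$, then $\rho W(f^+)=1/(\rho\psi)<1$ at $b_\star$. It tends to infinity as
$b\to-\infty$, because $f^+(y,0)=\lambda(-y-b)_+$. The inequality in \eqref{eq:fix} holds
for all $b\le b_\star$.

In both cases the strict inequalities persist, on a compact interval of $b$, for small
$\delta>0$. The intermediate value theorem gives \eqref{eq:fix}. Gaussian smoothing gives
the required bounds on the derivatives of $f$.
\end{proof}

\section{Correcting the certificates}

A fixed number of steps of \eqref{eq:amp} leaves a residual of small constant size.
We now remove it while preserving all sign constraints. Call a quantity
\emph{negligible} if it is at most $\exp(-c\log^2I)$.

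\begin{lem}[Below the threshold]\label{lem:below}
Let $\rho\psi<1$. With probability tending to one, $\|d\|\le I^C\|JF(a)d\|$ for every
field $d$ that is nonnegative on the zeros of $a$ and orthogonal to the scaling directions.
\end{lem}
\begin{proof}
Work in setting (Z). Since $\rho p<1$, we can fix $\theta<\theta_1<1$ such that
Lemma~\ref{lem:S}(iv) holds. Call a field $e$ \emph{admissible} if its columns have zero
sum and $\ip{e_{r,n}}{v_{r,n}}$ does not depend on $n$. If $X=P^{\otimes N}X$, then
$V^\top X$ is admissible. Let $\cN$ set each column to zero on the support of $a_{r,n}$,
and subtract from the remaining entries their mean. The columns of $\cN u$ have zero
sum and are orthogonal to the $v_{r,n}$.

Let $Z_{r,n}$ be the number of zeros of $a_{r,n}$. Then $I/\max\{Z_{r,n},1\}$ is bounded
in $L^q$ for tame $q$. Means over an empty set are taken to be zero.

\emph{The correction step.} Given $X=P^{\otimes N}X$ and an admissible target $z$, put
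\[
e=z-V^\top X,\qquad\tilde e_{r,n}=e_{r,n}-(1-1/N)\ip{e_{r,n}}{v_{r,n}}v_{r,n},\qquad Y=\cS\tilde e,\qquad h=\cH Y .
\]
Update $X^+=X+Y$ and $z^+=z+\cN\chi(h)$. In a \emph{linear} step $\chi(y)=y$. In a step
\emph{truncated at level} $\delta'$, $\chi(y)=\delta'\sin(y/\delta')$, so that $|\chi|\le\delta'$ and
$|y-\chi(y)|\le y^2/\delta'$. The target never changes on the support of $a$.

If the $v_{r,n}$ were unit vectors, admissibility would give $V_r^\top V_r\tilde e_r=e_r$. So
Lemma~\ref{lem:S}(iii) gives $e^+=\cN\chi(h)-h+\err$. The column $h_{r,n}$ has zero sum
and is independent of $a_{r,n}$. By \eqref{eq:mart}, both its mean over the zeros and
$I^{-1/2}\ip{1_{a>0}h_{r,n}}{v_{r,n}}$ have $[\cdot]_{\{r\}}$ norm at most $I^{-c}[Y]$. Also
$[Y]\le C[e]$. Hence $e^+$ and $\tilde e^+$ both have the form
\begin{equation}\label{eq:res}
-1_{a>0}\,h-\cN(h-\chi(h))+\err,\qquad[\err]\le I^{-c_0}[e],
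\end{equation}
for a fixed $c_0>0$.

\emph{Linear steps.} By \eqref{eq:res} and Lemma~\ref{lem:S},
\[
[Y^+]\le\theta[Y]+CI^{-c_0}[e],\qquad[e^+]\le q^C[Y]+I^{-c_0}[e].
\]
Thus $\cE=[Y]+I^{-c_0/2}[e]$ shrinks by the factor $\theta_1$, while $q$ and $m$ drop by a
constant. Starting with $q=m=\lceil\log^3I\rceil$, we can make $\lceil\log^2I\rceil$ such
steps. If initially $\cE\le I^C$, the final residual is negligible. The total change in
$X$, measured by $|\cdot|$, and the largest total change in an entry of $z$ are at most
$(\log I)^C\cE$. These bounds hold in $L^{\log I}$.

\emph{Starting point.} Run \eqref{eq:amp} with Lemma~\ref{lem:fix} up to a large fixed
step $k$. Let $w=1_{a=0}\phi(h^k)$ and $o_{r,n}=\prod_{l\ne n}\one^\top a_{r,l}/(\mu I)=1+O(I^{-c})$. Take
\[
X=\cS(Pu^k)=P^{\otimes N}Y^{k+1},\qquad
z_{r,n}=\tau o_{r,n}\Bigl(\frac{I\,w_{r,n}}{\one^\top w_{r,n}}-\one\Bigr).
\]
In the exponentially unlikely event that some $Z_{r,n}=0$, put $z_r=0$. The target is
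admissible, since $\ip{z_{r,n}}{a_{r,n}}=-\tau o_{r,n}\one^\top a_{r,n}$ does not depend on
$n$. The mean of $w_{r,n}$ over the zeros is at least $\delta$, so Lemmas~\ref{lem:rules}
and~\ref{lem:S} give $z\prec1$ and $e\prec1$. By Lemma~\ref{lem:SE}(ii), all
$\one^\top w_{r,n}\le CI$ with probability tending to one. Then
\begin{equation}\label{eq:margin}
z_{r,n,i}+\tau o_{r,n}=0\ \text{ if }a_{r,n,i}>0,\qquad
z_{r,n,i}+\tau o_{r,n}\ge\delta_0\ \text{ if }a_{r,n,i}=0,
\end{equation}
with a constant $\delta_0>0$ that does not depend on $k$.

For two fields write $u\approx u'$ if $\E_r(u_{r,n,i}-u'_{r,n,i})^2=O(I^{-c})$.
Lemma~\ref{lem:SE}(ii), applied to pairs of rows, lets us replace column averages by
Gaussian expectations in this sense. With \eqref{eq:fprop} we get
\[
z\approx w-\tau,\qquad(V_r^\top V_rPu^k_r)_r\approx u^k+(N-1)\E[f^-\xi]\,\xi=w-h^k-\tau .
\]
Lemma~\ref{lem:SE}(i), applied along a third mode, shows that averaging $Y^{k+1}$ along any
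one mode gives a tensor with $|\cdot|_\infty=O(I^{-c})$. So $|X-Y^{k+1}|=O(I^{-c})$ and
$\cH X\approx h^{k+1}$. Lemma~\ref{lem:S}(iii) now gives $e\approx h^k-h^{k+1}$. Denote the
successive corrections $Y$ by $Y_{(0)},Y_{(1)},\dots$. By Lemma~\ref{lem:S}(ii),
\begin{equation}\label{eq:start}
|Y_{(0)}|\le C\sqrt{1-\Sigma_{k,k+1}}+O(I^{-c}),
\end{equation}
with $C$ independent of $k$.

\emph{Truncated steps.} Make $T=\lceil(\log\log I)^2\rceil$ steps, truncating step $j$ at level
$\delta'_j=\delta_0(1-\theta_1)\theta_1^j/8$. Together they move each entry of $z$ by at most
$\delta_0/4$.

By Lemmas~\ref{lem:rules} and~\ref{lem:S}, one step divides $q$ by at most $Cm$ and lowers
$m$ by a constant. It multiplies $B=1+[Y]+[e]$ by at most $q^C$, and $K$ by at most
$(qm)^CB/\delta'_j$. Start with $m=2\lceil\log^3I\rceil$ and $q=(Cm)^{T+2}$. Then $q,K,B$ remain
tame, and $q/2$ and $m$ remain at least $\lceil\log^3I\rceil$.

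Fourth moments in term $r$ give
$\E_r(\cN(h-\chi(h)))_{r,n,i}^2\le C|\E_rY|^4/\delta_j'^2$. So \eqref{eq:res} and
Lemma~\ref{lem:S}(ii),(iv) yield
\begin{equation}\label{eq:rec}
|Y_{(j+1)}|\le\theta|Y_{(j)}|+C|Y_{(j)}|^2/\delta'_j+O(I^{-c}).
\end{equation}
Choose $\varepsilon>0$ with $\theta+C\varepsilon/\delta'_0<\theta_1$. Then choose $k$ so that the first
term in \eqref{eq:start} is below $\varepsilon/2$. If all errors in \eqref{eq:start} and
\eqref{eq:rec} are at most $I^{-c/2}$, induction gives $|Y_{(j)}|\le\varepsilon\theta_1^j$ for
$j\le T$. For the final value of $q$, the opposite event has probability at most
$(T+1)(CI^{-c/2})^q$. By H\"older's inequality, $|Y_{(T)}|$ is at most $C\theta_1^T$ in $L^{q/2}$.

Multiplying $K$ by the tame factor $B\theta_1^{-T}$ gives the same bound for the terms with
$A\ne\emptyset$ in $[Y_{(T)}]$. Hence $\cE\le C\theta_1^T$, which is smaller than every power
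of $1/\log I$. We finish with linear steps, which move the entries of $z$ by $o(1)$. With
probability tending to one, \eqref{eq:margin} then holds with $\delta_0/2$, the residual is
negligible, and $\|X\|\le I^C$.

\emph{Conclusion.} Let $X'=(\sigma_a\sqrt I)^{1-N}X+\tau(\mu I)^{1-N}\one^{\otimes N}$. The columns
of $JF(a)^\top X'$ are $(V^\top X)_{r,n}+\tau o_{r,n}\one$. Pairing with $d$ gives
\begin{equation}\label{eq:off}
\sum_{a_{r,n,i}=0}d_{r,n,i}\le I^C\|JF(a)d\|+e^{-c\log^2I}\|d\| .
\end{equation}

It remains to control $d$ on the support. For each $r$, consider the space of all $y_r$
that vanish on the zeros of $a_r$ and for which $\ip{y_{r,n}}{a_{r,n}}$ does not depend on
$n$. Among vectors vanishing on the zeros, it is the orthogonal complement of the scaling
directions. Choose an orthonormal basis that depends on term $r$ only. Extend a basis
element by a constant on the zeros of each column, so that the columns sum to zero, and by
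zero on the other terms. (Use the zero field if some $Z_{r,n}=0$.) This is an admissible
target with $[z]\le I^C$.

Apply linear steps from $X=0$. They give a tensor of norm at most $I^C$ whose image under
$V^\top$ equals the basis element on the support of $a$, up to a negligible error. By
Markov's inequality this holds for all basis elements of all terms at once. Pairing with
$d$ and using \eqref{eq:off} bounds each $|\ip{y_r}{d_r}|$ by an expression of the same form
as in \eqref{eq:off}. Hence $\|d\|\le I^C\|JF(a)d\|+o(1)\|d\|$.
\end{proof}

\begin{lem}[Above the threshold]\label{lem:above}
Let $\rho\psi>1$, and work in setting (L). With probability tending to one, $V$ maps onto
the tensors with entry zero at $(0,\dots,0)$, and its kernel contains a field that is
positive on all zeros of $a$.
\end{lem}
\begin{proof}
Since $\rho>1$, we can again fix $\theta<\theta_1<1$ as in Lemma~\ref{lem:S}(iv). The operator
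$\cD=\E VV^\top$ multiplies entry $\alpha$ by $RI^{1-N}\#\{n:\alpha_n\ne0\}$. Given a field $d$, put
\[
Y=\cD^{-1}Vd,\qquad h=\cH Y,\qquad d^+=d-\chi(h),
\]
with $\chi$ as before. Since $\cO h=\cD R^{-1}\sum_s\E_sY$, we have
\begin{equation}\label{eq:primal}
Y^+=-\cD^{-1}\cS\chi(h)+\cD^{-1}\cO(h-\chi(h))+\frac1R\sum_s\Delta_sY .
\end{equation}
The last term has $[\cdot]$ norm at most $(\kappa+m/R)[Y]$. In a slice of $V_su_s$, the entries
with an index $0$ have total norm at most $CI^{-1/2}\max|u_{s,n,i}|$. So
Lemma~\ref{lem:rules}(iii) gives $[(\cD^{-1}-\rho^{-1})\cS u]\le I^{-c}[u]$. By
Lemma~\ref{lem:S}(iv), a linear step satisfies $[Y^+]\le\theta_1[Y]$.

For truncated steps we need to bound $\cO w$, where $w=\varphi(h)$ and $\varphi(y)=y-\chi(y)$.
Bessel's inequality gives $\|\E[y\otimes X]\|^2\le I^{-j}\E\|y\|^2$ for any random vector $y$,
if $X$ is a product of $j$ independent vectors $v$. Consider slice $(n,i)$ of
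$\E_s(V_sw_s)$. The summand of mode $n$ has norm at most $I^{-(N-1)/2}(\E_sw_{s,n,i}^2)^{1/2}$.

The summand of a mode $l\ne n$ contains the centered factor $v_{s,n,i}$. We may therefore
subtract from $w_{s,l}$ its value at $\xi_{s,n,i}=0$. The difference has entries $v_{s,n,i}G_jU_j$, where
\[
U_j=\int_0^1\varphi'(h_{s,l,j}-t\,v_{s,n,i}G_j)\,dt ,
\]
and $G_j$ is $\E_sY$ with indices $i,j$ in modes $n,l$ and the other modes contracted. So this
summand has norm at most
\begin{equation}\label{eq:bessel}
CI^{-(N-1)/2}\Bigl(\frac1I\sum_j\E_sG_j^2U_j^2\Bigr)^{1/2}.
\end{equation}
Now $|\varphi'(y)|\le|y|/\delta'$ and $I^{-1}\sum_j\E_sG_j^2\le|\E_sY|_\infty^2$. Taking fourth moments
and summing over $s$ gives $|\cO w|\le C\max_s|\E_sY|^2/\delta'$.

The same argument applies after $\Delta_A$, with $\Delta_A(G_jU_j)$ in \eqref{eq:bessel}; the
terms with $s\in A$ vanish. Use Lemma~\ref{lem:rules}(i),(ii), with the Euclidean norm on
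$(G_j)$ and the maximum norm on $(U_j)$. This gives $[\cO w]\le q^C(1+[Y])$, with parameter
changes as in the truncated steps above. It also gives $\cO u^k\prec1$ for the fields in
\eqref{eq:amp}. Therefore \eqref{eq:primal} implies \eqref{eq:rec}, with tame parameters
throughout.

Start from $d=u^k$, with $f=f^+$. By \eqref{eq:fprop}, $d\ge\delta_0:=\lambda\delta$ on the zeros of
$a$. By Lemma~\ref{lem:SE}(iii) and \eqref{eq:fprop}, $|Vd-(Y^{k+1}-Y^k)|=O(I^{-c})$. So
Lemma~\ref{lem:SE}(i) gives \eqref{eq:start}. The truncated and linear steps now run exactly
as in Lemma~\ref{lem:below}. They produce a field $d$ with $d\ge\delta_0/2$ on the zeros and
$\|Vd\|$ negligible.

Finally, apply linear steps to the residual $Vd-Z$, starting from $d=0$, for each standard basis
tensor $Z$ other than the one at $(0,\dots,0)$. This gives a linear map $M$ with $\|M\|\le I^C$
and $\|VM-\mathrm{Id}\|$ negligible. So $V$ has a right inverse of norm at most $I^C$. Using
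it to cancel $Vd$ changes $d$ negligibly and gives the required kernel vector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability tending to one, all column sums lie between $\mu I/2$ and $CI$. Passing
from $a$ to $x^\star$ then multiplies columns by factors between $I^{-C}$ and $I^C$.

(i) Let $x\in\C$, and undo this scaling in $x-x^\star$. We get a field $d$ that is nonnegative
on the zeros, with $JF(a)d=JF(x^\star)(x-x^\star)$ and $\one^\top d_{r,n}=0$ for $n<N$. Write
$d=d^\perp+(c_{r,n}a_{r,n})$, where the second part is the projection onto the scaling
directions. Lemma~\ref{lem:below} applies to $d^\perp$. For $n<N$ we have
$c_{r,n}=-\one^\top d^\perp_{r,n}/\one^\top a_{r,n}$, and $\sum_nc_{r,n}=0$. Hence
$\|d\|\le I^C\|d^\perp\|$, and \eqref{eq:sharp} holds with $\sigma\ge I^{-C}$. As $L\le I^C$,
Theorem~\ref{thm:local} gives the rest.

(ii) Keep $\mu$ and $\sigma_a$ fixed, and regard $\Lambda(a)=\sum_rv_{r,1}\otimes\dots\otimes v_{r,N}$ in
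setting (L) as a function of the factors. Its entry at $(0,\dots,0)$ is constant, and its
derivative is a positive multiple of $V$. By Lemma~\ref{lem:above} and the implicit function
theorem, the level set of $\Lambda$ through $a$ is locally a manifold with tangent space
$\ker V$. So it contains a curve that starts at $a$ and immediately enters the open
orthant. Each $a_{r,n}=\mu\one+\sigma_a\xi_{r,n}$ is a fixed linear image of $v_{r,n}$, so
$\mathcal T$ is a fixed linear image of $\Lambda(a)$. The curve therefore consists of exact
decompositions. Rescale them into $\C$. They differ from $x^\star$, which has zero entries.
\end{proof}

\section{Complexity}

A step of \eqref{eq:GN} uses the same gradient and Gramian as a step of \cite{VTPD}. It solves
a convex quadratic program in $NRI$ variables, whereas \cite{VTPD} solves a linear system.
Inside the ball of Theorem~\ref{thm:main}(i), accuracy $\varepsilon$ is reached in
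$O(\log\log(1/\varepsilon))$ steps. The certificates serve only in the proof and are never
computed. The method needs neither the zero pattern nor the law of the entries, and the
positive entries may be arbitrarily small.

\section{Conclusion and future work}

For random nonnegative factors with zeros, local quadratic convergence does not end at the
parameter count. It continues up to $1/\psi$ times that count, and past this point the
decomposition is no longer isolated.

The result is local and asymptotic. It does not assert that the decomposition is minimal or
globally unique, and it does not provide a starting point. The critical case $\rho\psi=1$, the
best exponent of $I$ in the convergence radius, and tensors with unequal sides remain open.

\end{document}
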